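# Exact Error Asymptotics and the Reliability Function of Bayesian Change-Point Detection with Sampling Rights and a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian change-point detection under the sampling right constraints of Geng, Bayraktar and Lai, and ask how reliably the alarm can be raised before a deadline. The cost is the probability that the alarm is false or late. Two types of constraints are treated, both for rare changes. Under the first, the observer owns $N$ rights and receives no more. We show that the minimal cost is asymptotic to $\Gamma ze^{-z}$, where $z$ is an explicit multiple of $\sqrt N$ and $\Gamma$ is an explicit constant. Under the second, rights are replenished at random. When the number arriving within one deadline is comparable with $N$, the minimal cost decays exponentially, and we determine the exponent. It is the lower envelope of a sequence of lines whose slopes are generated from the Chernoff information by a recursion involving Rényi divergences. An explicit scheme attains this exponent. Greedy sampling, which is first order optimal for the average delay, does not.

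## I. Introduction

In Bayesian change-point detection [1], the density of a sequence of observations switches from $f_0$ to $f_1$ at a geometrically distributed time $\Lambda$, and an observer chooses a time $\tau$ at which to raise an alarm. The usual objective is the average detection delay at a prescribed false alarm probability. Its asymptotic behavior is governed by the divergence $D(f_1\|f_0)$ [2].

A battery powered sensor cannot afford an observation in every time slot. Geng, Bayraktar and Lai [3] model this by charging one sampling right per observation. The rights either form a fixed stock or arrive at random into a finite buffer. They solve both problems by dynamic programming, bound the delay in the first by uniform sampling, and prove that greedy sampling is first order optimal in the second.

In this paper we ask how small the probability of a false or *late* alarm can be made in the same model. An alarm is late if $\tau\ge\Lambda+\Delta$ for a given deadline $\Delta$. This question brings out the fact that the constraints of [3] must hold on every sample path. A rare run of ambiguous observations can drain the stock and leave the observer unable to see a later change. Such a run contributes to the error probability even when its effect on the average delay is negligible.

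For the limited sampling right constraint, we find the minimal error probability up to a factor $1+o(1)$. It is of order $\sqrt N\exp(-\sqrt{2\delta DN})$. Here $\delta$ is the deadline in units of the mean time to the change, and $D$ is the reverse divergence $D(f_0\|f_1)$.

For the stochastic sampling right constraint, we find the optimal error exponent. With Bernoulli arrivals it is a piecewise linear function of the stock, with infinitely many pieces. As the stock grows, the exponent per right arriving within a deadline approaches $D$, and the gap closes exponentially fast. No sampling rule that ignores the data can exceed the Chernoff information on this scale.

The closest work on sampling rights is [3], together with its non-Bayesian [4] and continuous time [5] counterparts. The paper [6] constrains the expected number of observations. These works measure delay by its mean. The deadline criterion goes back to Bojdecki [7], and recent studies without sampling constraints include [8], [9]. Chandar and Tchamkerten [10] combine a delay guarantee with a sampling constraint. For a transient change of length $n$, they show that a sampling rate $\omega(1/n)$ permits vanishing error and a rate $o(1/n)$ does not. To our knowledge, the rate of decay of the error under sampling right constraints has not been determined before.

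Our exponent is also related to work on hypothesis testing. For a single test, [11] obtains exponents between the fixed-length and the sequential ones. For adaptive sampling with a fixed budget and several hypotheses [12], the optimal exponent has a variational description [13] as the value of a differential game, which is computed numerically in [14]. In our problem it has an explicit form.

We borrow three ideas. The converse reveals the change-point modulo the deadline, as in [10]. The schemes alternate sequential tests with idle periods, as in [6], [15], [16]. The constant $\Gamma$ rests on the classical solution of the one-sided testing problem [17].

Section II formulates the problem. Sections III and IV treat the limited and the stochastic constraint. Section V evaluates the formulas in two examples, and Section VI concludes. Proofs are in the appendices.

## II. Model

Let $P(\Lambda=\lambda)=\rho(1-\rho)^{\lambda-1}$ for $\lambda\ge1$. Given $\Lambda$, the variables $X_1,X_2,\ldots$ are independent, with density $f_0$ for $k<\Lambda$ and $f_1$ for $k\ge\Lambda$. We write $P_\lambda$ for the law given $\Lambda=\lambda$, and $P_\infty$ for the law without a change.

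In slot $k$ the observer receives $\nu_k$ rights. The $\nu_k$ are i.i.d. nonnegative integers, independent of $\Lambda$ and $\{X_k\}$. She then chooses $\mu_k\in\{0,1\}$ and sees $X_k$ if $\mu_k=1$. Her stock must satisfy
$$N_k=\min\{C,\,N_{k-1}+\nu_k-\mu_k\}\ge0,\qquad N_0=N\le C\le\infty .$$
The sampling and stopping decisions may use all arrivals and observations seen so far, as well as independent randomization. For an integer $\Delta\ge1$, define
$$P_e(\tau,\mu)=P(\tau<\Lambda)+P(\tau\ge\Lambda+\Delta),\qquad P_e^*=\inf_{\tau,\mu}P_e(\tau,\mu).$$
We use the parameters
$$\delta=\Delta|\log(1-\rho)|,\qquad q=e^{-\delta},\qquad a=\Delta\,\mathbb E[\nu_1].$$
All asymptotic statements about error probabilities refer to the regime
$$\delta\in(0,\infty)\text{ fixed},\qquad N\to\infty,\qquad N/\Delta\to0. \tag{1}$$
Thus the change is rare, and the stock covers a vanishing fraction of the slots before it. The capacity $C$ and the law of $\nu_1$ may vary with $N$.

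The densities are fixed, distinct and mutually absolutely continuous. Let $l=\log(f_1/f_0)$, and assume that $l(X_1)$ has mean $-D$ and finite variance $v$ under $P_\infty$. So $D=D(f_0\|f_1)$. Let $S_k$ be the sum of $l$ over $k$ observations, with $S_0=0$, and put
$$z_n=\sqrt{2\delta Dn},\qquad \psi(s)=-\log\int f_0^{1-s}f_1^{s},\quad 0\le s\le1 .$$
The function $\psi$ is strictly concave and vanishes at $0$ and $1$. Let $s_1$ be its maximizer and $\theta_1=\psi(s_1)$ the Chernoff information. Chernoff's theorem [18] implies that for every $\theta>\theta_1$ there is $c_\theta>0$ with
$$\mathbb E_\infty\min\{1,e^{S_n}\}\ge c_\theta e^{-\theta n}\quad\text{for all }n\ge0. \tag{2}$$
For $x>0$ let $T(x)=\inf\{k:S_k\le-x\}$. Markov's inequality gives
$$P_\infty(T(x)>k)\le e^{sx-\psi(s)k},\qquad 0\le s\le 1. \tag{3}$$

## III. Problems with the Limited Sampling Right Constraint

In this section $\nu_k\equiv0$. The exception is Lemma 1, which we state in general for later use.

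### A. Nearly Optimal Solution

Let $A$ have the law of $\nu_1+\cdots+\nu_\Delta$. For a bounded function $V$ on the nonnegative integers, put $\bar V(n)=\mathbb E V(n+A)$ and
$$\mathcal GV(n)=\inf_{0\le T\le n}\mathbb E_\infty\min\left\{q,\ (1-q)e^{S_T}+q\bar V(n-T)\right\}, \tag{4}$$
where $T$ ranges over stopping times of the observations. The operator describes one window of $\Delta$ slots. After $T$ observations, the observer either raises the alarm and risks a false alarm, or moves on and risks a miss.

The operator $\mathcal G$ is monotone and is a contraction with modulus $q$. It therefore has a unique bounded fixed point $U$, with $0\le U\le q$. Moreover, every bounded $G$ with $G\le\mathcal GG$ satisfies $G\le U$.

**Lemma 1.** *For every arrival law, every strategy and every $r\in\{1,\ldots,\Delta\}$, the error probability conditioned on $\Lambda\equiv r\pmod\Delta$ is at least $\mathbb E\,U(N+\nu_1+\cdots+\nu_{r+\Delta-1})$.*

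**Proposition 1.** *If $\nu_k\equiv0$ and $1\le N\le\Delta$, then $U(N)\le P_e^*\le U(N)+N/\Delta$.*

*Proof.* See Appendix A for both statements. ∎

The gap $N/\Delta$ can be much larger than $U(N)$, so a finer analysis is needed in regime (1).

### B. Exact Asymptotics

Suppose that $l(X_1)$ is nonarithmetic, that is, not concentrated on the multiples of a fixed number. The overshoot $O_x=-x-S_{T(x)}$ then has the finite positive limits [19, Ch. 3]
$$\zeta=\lim_{x\to\infty}\mathbb E_\infty e^{-O_x},\qquad \omega=\lim_{x\to\infty}\mathbb E_\infty O_x .$$

**Theorem 1.** *If $\nu_k\equiv0$ and $l(X_1)$ is nonarithmetic, then*
$$P_e^*=\Gamma\,z_N\,e^{-z_N}(1+o(1)),\qquad \Gamma=\zeta e^{\omega}\,\frac{\sinh(\delta/2)}{\delta/2}\,\exp\left(\frac{\delta v}{2D}\right).$$

*Proof.* See Appendix B. ∎

The upper bound uses the following *periodic test scheme*. Choose an integer $b=o(\Delta)$ and put $h=\Delta-b$. For $j=1,2,\ldots$, test $j$ samples consecutive slots starting at slot $jh$. It is *passed*, and sampling is suspended, as soon as its log likelihood ratio is at most $-x$. The alarm is raised if the test is not passed within $b$ observations, or if the rights run out first. For Theorem 1, $b$ is of order $\sqrt N$, and $x=z_n+O(1)$ depends on the stock $n$ at the start of the test.

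**Remark 1.** The square root has a simple heuristic explanation. The $j$th window has prior probability of order $e^{-\delta j}$. To reach error $e^{-z}$, its miss probability must be about $e^{-(z-\delta j)}$. By Stein's lemma this takes $(z-\delta j)/D$ pre-change observations, and summing over $j\le z/\delta$ gives $N\approx z^2/(2\delta D)$. The factor $\exp(\delta v/(2D))$ in $\Gamma$ comes from the fluctuations in the lengths of the tests, which the remaining stock has to absorb.

## IV. Problems with the Stochastic Sampling Right Constraint

### A. Bound on the Error Exponent

The Rényi divergence $D_s(f_1\|f_0)=\psi(s)/(1-s)$ increases continuously on $[0,s_1]$ from $0$ to $\theta_1/(1-s_1)$. We may therefore define $s_{m+1}\in(0,s_1)$ and $\theta_{m+1}$ recursively by
$$D_{s_{m+1}}(f_1\|f_0)=\theta_m,\qquad \theta_{m+1}=(1-s_{m+1})\theta_m=\psi(s_{m+1}). \tag{5}$$
It follows that
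$$\frac1{\theta_{m+1}}-\frac1{\theta_m}=\frac{s_{m+1}}{\psi(s_{m+1})}\ge\frac1D, \tag{6}$$
so $\theta_m$ and $s_m$ decrease to zero. Since $\psi(s)=Ds-vs^2/2+o(s^2)$, summing (6) gives first $m\theta_m\to D$ and $ms_m\to1$, and then
$$\frac D{\theta_m}=m+\left(\frac v{2D}+o(1)\right)\log m. \tag{7}$$

The arrivals enter through $\kappa(\theta)=-\Delta\log\mathbb Ee^{-\theta\nu_1}$. By concavity, $\kappa(\theta)/\theta$ is nonincreasing and lies in $[0,a]$. Define
$$B_m=\sum_{j=1}^m\frac{\kappa(\theta_j)}{\theta_j},\qquad \mathcal E=\inf_{m\ge1}\theta_m(N+B_m). \tag{8}$$

**Theorem 2.** *If $a=O(N)$, then $|\log P_e^*|\le\mathcal E+o(N)$.*

*Proof.* See Appendix C. ∎

**Remark 2.** Informally, the $m$th term of (8) is the exponent of a run of $m$ ambiguous windows. The first $m-1$ windows drain the stock, and the last ends with no rights left and no clear evidence.

### B. Asymptotically Optimal Solution

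The following scheme spends surplus rights at once, but draws on its reserve only when a deadline is near. It has two integer parameters $K$ and $M$.

Divide time into frames of $h=\lfloor\Delta/(K+1)\rfloor$ slots. Observations are taken only in the last $N$ slots of a frame. Let $A_{\max}=\lceil a/K\rceil$ and $N'=N-A_{\max}$, with $K$ large enough that $N'>0$. Let $A_j$ be the number of arrivals in the first $h-N$ slots of frame $j$, truncated at $A_{\max}$.

The observer keeps an account $n$. It starts at $N'$, is credited with $A_j$ before sampling begins in frame $j$, and is charged one unit per observation. Put
$$\tilde\kappa(\theta)=-K\log\mathbb Ee^{-\theta A_1},\qquad \tilde B_m=\sum_{j=1}^m\frac{\tilde\kappa(\theta_j)}{\theta_j},\qquad g(n)=\min_{1\le m\le M}\theta_m(n+\tilde B_m),$$
with $\tilde B_0=0$.

Number the observations in the order in which they are taken. Let $k_j$ be their number at the end of frame $j$, with $k_0=0$. During frame $j>K$, when $k$ observations have been taken in total, the evidence for a change in frame $j-K$ is
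$$Y=\max_{k_{j-K-1}\le i\le k_{j-K}}(S_k-S_i).$$
For $j\le K$ set $Y=-\infty$. In each frame the observer proceeds as follows.

1. She samples as long as $n>N'$, or $n>0$ and $Y>-g(n)$.
2. If $Y>0$ when sampling ends, she raises the alarm in the last slot of the frame.

She stops in any case at the end of frame $J=N^2$. The account is at most $N'$ at the end of each frame and at most $N\le C$ at all times. Hence it never exceeds the true stock, and the scheme is admissible.

**Theorem 3.** *Let $a=O(N)$. For every $\varepsilon>0$ there are fixed $K$ and $M$ for which this scheme has $|\log P_e|\ge\mathcal E-\varepsilon N$ for all large $N$. Consequently, for any capacity $C\ge N$,*
$$|\log P_e^*|=\inf_{m\ge1}\theta_m\left(N+\sum_{j=1}^m\frac{\kappa(\theta_j)}{\theta_j}\right)+o(N).$$

*Proof.* See Appendix D. ∎

When the buffer starts full, the next result describes how reliability depends on its capacity.

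**Corollary 1.** *Let $\nu_k\in\{0,1\}$ and $N/a\to c\in(0,\infty)$. Then*
$$\frac{|\log P_e^*|}{a}\to R(c)=\min_{m\ge1}\theta_m(c+H_m),\qquad H_m=\sum_{j=1}^m\frac{1-e^{-\theta_j}}{\theta_j}.$$
*The reliability function $R$ is concave, strictly increasing and piecewise linear, with infinitely many pieces. It satisfies $R(0)=1-e^{-\theta_1}$, $R(c)<D$, and*
$$\log(D-R(c))=-\frac{2Dc}{D^2+v}(1+o(1))\quad\text{as }c\to\infty .$$

*Proof.* See Appendix E. ∎

The range between Theorems 1 and 3 is covered by a more elementary result.

**Proposition 2.** *If $a=o(N)$ and $\mathbb E[\nu_1^2]=O(\mathbb E[\nu_1])$, then*
$$|\log P_e^*|=\left(aD+\sqrt{2\delta DN}\right)(1+o(1)).$$

Call a sampling rule *data independent* if, until the alarm, its sampling times depend only on the arrivals and on independent randomization. The uniform and greedy rules of [3] are of this kind.

**Proposition 3.** *Under a data independent sampling rule and any stopping rule,*
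$$|\log P_e|\le\left(a\theta_1+\sqrt{2\delta\theta_1N}\right)(1+o(1)).$$
*In the setting of Corollary 1, greedy sampling has $|\log P_e|\le aR(0)(1+o(1))$. It is therefore suboptimal for every $c>0$.*

*Proof.* See Appendix F for both propositions. ∎

## V. Numerical Examples

The numbers below are evaluations of our formulas, not simulations.

In the first example, $f_0$ and $f_1$ are exponential with rates $1$ and $2$. Then $l(x)=\log2-x$, $D=1-\log2$ and $v=1$. The overshoot is standard exponential, so $\zeta=1/2$ and $\omega=1$. For $\delta=1$, Theorem 1 holds with $\Gamma\approx7.23$ and $z_N\approx0.783\sqrt N$.

In the second example, a Gaussian mean shifts. Here $\psi(s)=Ds(1-s)$, and (5) becomes the logistic recursion
$$\theta_1=D/4,\qquad \theta_{m+1}=\theta_m(1-\theta_m/D).$$
Lines $m$ and $m+1$ of Corollary 1 cross at $c=(H_{m+1}-H_m)(1/s_{m+1}-1)-H_m$. These points increase with $m$, because $1/s_{m+2}-1/s_{m+1}>1$ and the increments of $H_m$ increase. So the lines appear in order. For a shift of one standard deviation, $D=1/2$, and the first pieces are as follows.

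| $m$ | Range of $c$ | $R(c)$ |
|---|---|---|
| 1 | $[0,\ 1.924]$ | $0.1250c+0.1175$ |
| 2 | $[1.924,\ 2.278]$ | $0.0938c+0.1776$ |
| 3 | $[2.278,\ 2.531]$ | $0.0762c+0.2177$ |
| 4 | $[2.531,\ 2.732]$ | $0.0646c+0.2470$ |

A stock equal to the mean arrivals in one deadline gives $R(1)\approx0.2425$, more than twice the bound $0.1175$ for greedy sampling. Without replenishment, a data independent rule needs asymptotically at least $D/\theta_1=4$ times as many rights to reach the same error.

## VI. Conclusion

We have determined how reliably a rare change can be detected before a deadline under sampling right constraints. With a fixed stock, the minimal error probability is a stretched exponential whose constant we have identified. With random replenishment, the optimal exponent is given by the Rényi recursion (5).

Our results do not cover the case in which $N$ is comparable with $\Delta$, where the duration of a test matters. The subexponential factor in Theorem 3 also remains open.

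## Appendix A: Proofs of Lemma 1 and Proposition 1

Fix $r$ and define
$$I_j=\{r+j\Delta,\ldots,r+(j+1)\Delta-1\},\qquad \mathcal H_j=\{\tau\ge r+(j+1)\Delta\}.$$
Let $T_j$ be the number of observations taken in $I_j$, and $\Sigma_j$ their total log likelihood ratio. Given $\Lambda\equiv r$, the change occurs in the first slot of $I_j$ with probability $(1-q)q^j$, $j\ge0$. The alarm is then correct exactly when $\tau\in I_j$. By a change of measure, the conditional error probability is
$$\epsilon_r=P_\infty(\tau<r)+\sum_{j\ge0}q^j\,\mathbb E_\infty\left[q\mathbf 1_{\{\tau\in I_j\}}+(1-q)e^{\Sigma_j}\mathbf 1_{\mathcal H_j}\right]. \tag{9}$$

Put $n_0=N+\nu_1+\cdots+\nu_{r+\Delta-1}$ and $n_{j+1}=n_j-T_j+\sum_{k\in I_{j+1}}\nu_k$. Admissibility gives $T_j\le n_j$. Condition on the randomization, the observations before $I_j$, and the arrivals up to the end of $I_j$. Under $P_\infty$, the observations in $I_j$ may be drawn from a fresh i.i.d. sequence. Then $T_j$ is a stopping time of that sequence, and its first $T_j$ terms determine $\mathcal H_j$. So $U=\mathcal GU$ yields
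$$\mathbb E_\infty[U(n_j)\mathbf 1_{\mathcal H_{j-1}}]\le\mathbb E_\infty\left[q\mathbf 1_{\{\tau\in I_j\}}+\left((1-q)e^{\Sigma_j}+qU(n_{j+1})\right)\mathbf 1_{\mathcal H_j}\right].$$
Multiply by $q^j$ and sum over $j\ge0$. Since $U\le1$, (9) gives $\epsilon_r\ge\mathbb EU(n_0)$. This proves Lemma 1 and the lower bound in Proposition 1.

For the upper bound, divide time into windows of $\Delta$ slots. In the last $N$ slots of each window, run the rule that attains $\mathcal GU(n)$ for the current stock $n$. Postpone any alarm to the last slot of the window. The position of $\Lambda$ within its window is independent of the index of that window. If this position precedes the last $N$ slots, the computation above holds with equality, and the conditional error is $U(N)$. The other positions have total probability at most $N/\Delta$. ∎

## Appendix B: Proof of Theorem 1

### A. Preliminaries

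Unless otherwise indicated, probabilities and expectations in this appendix are under $P_\infty$. We use two classical facts.

First, $(DT(x)-x)/\sqrt x$ converges in law to $\mathcal N(0,v/D)$ as $x\to\infty$, and its square is uniformly integrable for $x\ge1$ [19, Ch. 3].

Second, $\mathbb E[e^{w+S_T}+DT]$ is minimized over stopping times by stopping when $w+S_k$ first falls to or below a constant $w_*$ that does not depend on $w$ (see [17]). By Wald's identity, the minimum is $w+\omega+\zeta e^{w_*}-w_*+o(1)$ as $w\to\infty$. Since $e^y-y\ge1$,
$$\inf_T\mathbb E[e^{w+S_T}+DT]\ge w+1+\omega+\log\zeta-o(1). \tag{10}$$

Fix $\beta\in\mathbb R$, abbreviate $z=z_n$, and put
$$u(n)=z-\log z-\beta,\qquad w=z-\beta+\log\frac{1-q}\delta .$$
Then $(1-q)e^{u(n)}=(\delta/z)e^w$. Choose $n_*$ so that on $[n_*,\infty)$ the function $u$ is increasing and concave, with slope at most $\theta_1/2$. Write
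$$y(t)=u(n)-u(n-t)-\delta,\qquad \xi(t)=Dt-z,\qquad \chi(y)=e^y-1-y\ge0 .$$
Expanding $z_{n-t}=z(1-2\delta Dt/z^2)^{1/2}$ shows that for any fixed $K$, uniformly in $0\le t\le Kz$,
$$y(t)=\frac\delta z\left[\xi(t)-1+\frac\delta2+O\left(\frac{1+|\xi(t)|}z\right)\right]. \tag{11}$$
The definition of $\Gamma$ is equivalent to
$$(w-z)+\omega+\log\zeta+\frac\delta2+\frac{\delta v}{2D}=\log\Gamma-\beta. \tag{12}$$

### B. Lower Bound

Let $\beta<\log\Gamma$. We claim that for all large $n$, every stopping time $T\le n-n_*$, and every event $F$ determined at time $T$,
$$qe^{u(n)}P(F^c)+\mathbb E\left[\left(\frac\delta ze^{w+S_T}+e^{y(T)}\right)\mathbf 1_F\right]\ge1. \tag{13}$$
Given the claim, $G(n)=e^{-u(n+n_1)}$ satisfies $G\le\mathcal GG$ for a large fixed integer $n_1$. Hence
$$P_e^*\ge U(N)\ge G(N)=e^\beta z_Ne^{-z_N}(1+o(1)),$$
and the lower bound follows as $\beta\uparrow\log\Gamma$.

Suppose that (13) fails along a sequence $n\to\infty$. Then $P(F^c)=O(ze^{-z})$. The function $y$ is convex, so it lies above its tangent at $t=z/D$. Thus
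$$y(T)\ge\tilde y:=\frac\delta z(\sigma\xi(T)+\eta),$$
where the constants satisfy $\sigma\to1$ and, by (11), $\eta\to\delta/2-1$. Put $w'=w-\log\sigma$. Writing $e^{\tilde y}=1+\tilde y+\chi(\tilde y)$, we obtain from the failure of (13)
$$\sigma\,\mathbb E[(e^{w'+S_T}+DT-z)\mathbf 1_F]+\eta+\frac z\delta\mathbb E[\chi(\tilde y)\mathbf 1_F]\le o(1).$$

Define $T'=T$ on $F$ and $T'=\inf\{k\ge T:w'+S_k\le0\}$ on $F^c$. The conditional mean of $T'-T$ is $O(1+(w'+S_T)^+)$. Also $T\le n=O(z^2)$ and $P(\sup_kS_k>x)\le e^{-x}$. By the Cauchy–Schwarz inequality, $F^c$ contributes $o(1)$ to
$$\Theta:=\mathbb E[e^W+DT'-z],\qquad W=w'+S_{T'} .$$
Therefore
$$\sigma\Theta+\eta+\frac z\delta\mathbb E[\chi(\tilde y)\mathbf 1_F]\le o(1). \tag{14}$$
In particular, $\Theta$ is bounded above. Wald's identity gives
$$\Theta=w'-z+\mathbb E[e^W-W]\ge w'-z+\mathbb E|W| .$$
So $\Theta$ and $\mathbb E|W|$ are bounded, and $S_{T'}+z$ is tight.

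It follows that $T'\to\infty$ in probability. The strong law then gives $T'/z\to1/D$ in probability. By Anscombe's central limit theorem for random sums [19, Ch. 1], $(S_{T'}+DT')/\sqrt z$ converges in law to $\mathcal N(0,v/D)$. Since $P(T\ne T')\to0$, so does $\xi(T)/\sqrt z$. By Fatou's lemma,
$$\liminf\frac z\delta\mathbb E[\chi(\tilde y)\mathbf 1_F]\ge\frac{\delta v}{2D}.$$
Substituting this and (10) into (14), and using (12), we get $\log\Gamma-\beta\le0$. This contradiction proves the claim.

### C. Upper Bound

Let $\beta>\log\Gamma$. In the periodic test scheme take $b=\lceil3z_N/\theta_1\rceil$. Put $\delta'=\delta h/\Delta$ and $q'=e^{-\delta'}$, so that $\delta-\delta'=O(\sqrt N/\Delta)$.

*Step 1: the thresholds.* In this step, define $z,u,w,y,\xi$ with $(\delta',q')$ in place of $(\delta,q)$. One value of $n_*$ serves for all $\delta'$ near $\delta$. Extend $u$ below $n_*$ by its tangent. Let $x=w+\log\zeta$ and $T=T(x)$, and consider
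$$\varrho(n)=e^{u(n)}\mathbb E\left[(1-q')e^{S_T}+q'e^{-u(n-T)}\right]=\mathbb E\left[\frac{\delta'}ze^{w+S_T}+e^{y(T)}\right].$$

Let $n\to\infty$ and $\delta'\to\delta$. We have $y(T)\le\theta_1T/2$. By (3) with $s=s_1$, for large fixed $K$ the event $\{T>Kz\}$ contributes $O(e^{-z})$ to the expectations of $e^{y(T)}$ and of $1+\xi(T)^2$. On its complement $y(T)$ is bounded and (11) applies. We also have
$$\mathbb Ee^{w+S_T}\to1,\qquad \mathbb E\xi(T)=w-z+\log\zeta+\omega+o(1).$$
The first classical fact gives
$$\frac z{\delta'}\mathbb E[\chi(y(T));T\le Kz]\to\frac{\delta v}{2D}.$$
By (12), these estimates yield $(z/\delta')(\varrho(n)-1)\to\log\Gamma-\beta<0$. Hence there is an integer $n_0\ge n_*$ such that $x>0$ and $\varrho(n)\le1$ for all $n\ge n_0$ and all $\delta'$ near $\delta$.

Now replace $u$ below $n_0$ by its tangent at $n_0$. This can only increase $u$, so $\varrho(n)\le1$ persists for $n\ge n_0$. For $n<n_0$, use the threshold of $n_0$. The first term of $\varrho(n)$ is then smaller than at $n_0$, and the second is the same. So $\varrho(n)\le1$ for all $n$.

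Choose a fixed integer $n_1$ with $u(-n_1)\le0$ for all $\delta'$ near $\delta$. Put $G(n)=e^{-u(n-n_1)}$, and let $x(n)$ be the threshold of $n-n_1$. Then $G$ is decreasing, $G(0)\ge1$, $G(n-1)\le e^{\theta_1/2}G(n)$, and
$$\mathbb E\left[(1-q')e^{S_T}+q'G(n-T)\right]\le G(n),\qquad T=T(x(n)). \tag{15}$$
Since $(\delta-\delta')\sqrt N\to0$, we also have $G(N)=e^\beta z_Ne^{-z_N}(1+o(1))$, with the original $z_N$.

*Step 2: false alarms.* Let $F_j$ be the event that test $j$ is reached, and $n_j$ the stock at that time. Let $T_j$ be the passage time of the test, completed with fictitious observations if the test is cut short. Let $\Sigma_j$ be the log likelihood ratio at time $T_j$.

On $\{T_j>n_j\}$ we have $G(n_j-T_j)\ge1$. On $F_{j+1}$ we have $n_{j+1}=n_j-T_j\ge0$. Iterating (15) therefore gives
$$\sum_{j\ge1}\left((q')^{j-1}(1-q')\mathbb E[e^{\Sigma_j};F_j]+(q')^jP(F_j,T_j>n_j)\right)\le G(N) \tag{16}$$
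and, for each $j$,
$$(q')^j\,\mathbb E[G(n_j-T_j);F_j]\le G(N). \tag{17}$$
The second part of (16) bounds the probability of a false alarm caused by running out of rights. By (3), false alarms caused by the cap $b$ have probability $O(e^{s_1z_N-\theta_1b})=o(G(N))$.

*Step 3: late alarms.* Suppose that $\Lambda=\lambda\in((j-1)h,jh]$. Test $j$ sees only post-change data and ends before slot $\lambda+\Delta$. So a late alarm requires this test to be passed. Given the stock $n$, this has probability at most $\mathbb Ee^{S_{T(x(n))}}$, by a change of measure. The first part of (16) thus covers all cases in which test $j-1$ takes no post-change observation.

In the remaining cases, $j\ge2$, $\lambda=(j-1)h+i$ with $1\le i<b$, and test $j-1$ is still running after $i$ observations. To be passed exactly $k$ observations later, it needs $k$ post-change log likelihood ratios with a negative sum. This has probability at most $e^{-\theta_1k}$. By (15), test $j$ is then passed with probability at most
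$$\frac{G(n_{j-1}-i-k)}{1-q'}\le\frac{e^{\theta_1k/2}\,G(n_{j-1}-i)}{1-q'} .$$
Sum over $k$, and note that $G(n_{j-1}-i)\le G(n_{j-1}-T_{j-1})$ on $\{T_{j-1}>i\}$. The prior probability of $\lambda$ is at most $\rho(q')^{j-1}$. By (17), each such $\lambda$ contributes $O(\rho G(N))$.

There are $O(N)$ such values of $\lambda$ with $j\le\lceil3z_N/\delta\rceil$. Larger $j$ have total prior probability $O(e^{-2z_N})$. As $\rho N\to0$, we conclude that $P_e\le G(N)(1+o(1))$. Letting $\beta\downarrow\log\Gamma$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

Suppose that $U(n)\ge ce^{-\theta n}$ for all $n\ge0$, where $c>0$ and $0<\theta<\theta_1/(1-s_1)$. Let $s\in(0,s_1)$ solve $\psi(s)=(1-s)\theta$. Put $V(n)=ce^{-\kappa(\theta)-\theta n}$, so that $V\le\bar U\le1$. For any stopping time $T\le n$,
$$\begin{aligned}\min\{q,(1-q)e^{S_T}+q\bar U(n-T)\}&\ge q(1-q)\,e^{sS_T}V(n-T)^{1-s}\,\mathbf 1_{\{S_T\le0\}}\\&=q(1-q)V(n)^{1-s}\,e^{sS_T+\psi(s)T}\,\mathbf 1_{\{S_T\le0\}} .\end{aligned}$$
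Let $Q_s$ be the law under which the observations are i.i.d. with density $e^{\psi(s)}f_0^{1-s}f_1^s$. Under $Q_s$ the walk has drift $-\psi'(s)<0$, so $Q_s(\sup_kS_k\le0)>0$. Taking expectations in the last display gives
$$U(n)\ge q(1-q)\,Q_s\Big(\sup_kS_k\le0\Big)\left(ce^{-\kappa(\theta)-\theta n}\right)^{1-s}. \tag{18}$$

To start an induction, fix a small $\varepsilon>0$ and put $\theta_1'=\theta_1+\varepsilon$. The process $\min\{1,e^{S_k}\}$ is a $P_\infty$-supermartingale. So (4) and (2) give $U(n)\ge q(1-q)c_{\theta_1'}e^{-\theta_1'n}$.

Generate $\theta_m'$ from $\theta_1'$ by (5). That recursion is continuous and increasing, so $\theta_m'\downarrow\theta_m$ as $\varepsilon\downarrow0$. In particular, $\kappa(\theta_j')/\theta_j'\le\kappa(\theta_j)/\theta_j$. Repeated use of (18) gives
$$U(n)\ge\gamma_me^{-\theta_m'(n+B_{m-1})},$$
where $B_0=0$ and $\gamma_m>0$ depends on neither $N$ nor the arrival law.

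The residues $r\le\lceil\varepsilon\Delta\rceil$ have total prior probability at least $\varepsilon$. Applying Lemma 1 to them gives
$$P_e^*\ge\varepsilon\gamma_m\exp\{-(1+\varepsilon)\theta_m'(N+B_m)\}.$$
As $\varepsilon$ is arbitrary, $|\log P_e^*|\le\theta_m(N+B_m)+o(N)$ for each fixed $m$.

It remains to pass to the infimum over all $m$. The sequence $B_m/m$ is nondecreasing and at most $a$. Hence, for $m\ge M$,
$$\theta_M(N+B_M)-\theta_m(N+B_m)\le\theta_MN+a\,|M\theta_M-m\theta_m| .$$
Since $a=O(N)$ and $m\theta_m\to D$, the right side is an arbitrarily small multiple of $N$ when $M$ is large. ∎

## Appendix D: Proof of Theorem 3

Run the sampling rule for all $J$ frames, ignoring alarms. Under $P_\infty$, we may take the successive observations from an i.i.d. sequence independent of $\{A_j\}$. Let $n_j$ be the account at the end of frame $j$. For $1\le m\le M$, define
$$\Psi_m=\max_{1\le j\le J}e^{-\theta_m(n_j+\tilde B_m)},\qquad \Phi_m=\max e^{s_mY-\theta_m(n+\tilde B_{m-1})} .$$
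The second maximum runs over all pairs $(Y,n)$ examined by the rule in frames $K+1,\ldots,J$, including those at which sampling ends.

*Step 1: $\mathbb E_\infty\Phi_m\le J(JN+1)^2\,\mathbb E_\infty\Psi_m$.*

In frame $j$, after $k$ observations in total, the account is $N'+A_1+\cdots+A_j-k$. So $\Phi_m$ is at most the sum, over $K<j\le J$ and $0\le i\le k\le JN$, of
$$\left[\mathbf 1_{\{k_{j-K}\ge i\}}e^{-\theta_m(N'+A_1+\cdots+A_{j-K}-i+\tilde B_{m-1})}\right]\left[e^{-\theta_m(A_{j-K+1}+\cdots+A_j)}\right]\left[e^{s_m(S_k-S_i)+\theta_m(k-i)}\right].$$
The first factor depends only on $A_1,\ldots,A_{j-K}$ and the first $i$ observations. The three factors are therefore independent. The first is at most $e^{-\theta_m(n_{j-K}+\tilde B_{m-1})}$. The second has mean $e^{-\tilde\kappa(\theta_m)}$. The third has mean one, since $\theta_m=\psi(s_m)$. Each term thus has mean at most $\mathbb E_\infty\Psi_m$.

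*Step 2: $\Psi_m\le e^{-g(N')}+e^{\theta_1}\Phi_{m+1}$ for $m<M$.*

If $n_j=N'$, the $j$th term of $\Psi_m$ is at most $e^{-g(N')}$. Otherwise $n_j<N'$. Consider the last observation taken by the end of frame $j$, and let $(Y,n)$ be the pair just before it. The account has not decreased since that observation, so $n-1\le n_j$ and $n\le N'$. The observation was therefore taken because $Y>-g(n)\ge-\theta_m(n+\tilde B_m)$. Using (5),
$$e^{-\theta_m(n_j+\tilde B_m)}\le e^{\theta_1}e^{-\theta_m(n+\tilde B_m)}\le e^{\theta_1}e^{s_{m+1}Y-(1-s_{m+1})\theta_m(n+\tilde B_m)}\le e^{\theta_1}\Phi_{m+1}.$$

For $m=M$ we use $\Psi_M\le e^{-\theta_M\tilde B_M}\le e^{-g(N')+\theta_MN}$. Downward induction with Steps 1 and 2 gives, for all $m\le M$,
$$\mathbb E_\infty[\Psi_m+\Phi_m]\le N^{O(1)}e^{-g(N')+\theta_MN}. \tag{19}$$

*Step 3: the error probability.*

Since $g\ge0$, sampling can end with $Y>0$ only if $n=0$, and then $\Phi_1\ge1$. So rule 2 causes a false alarm with probability at most $\mathbb E_\infty\Phi_1$.

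Suppose that $\Lambda=\lambda$ lies in frame $j\le J-K$. Frame $j+K$ ends before slot $\lambda+\Delta$, so a late alarm requires $Y\le0$ at the end of that frame. The likelihood ratio of $P_\lambda$ to $P_\infty$ at that time is $e^{S_k-S_i}$, where $k=k_{j+K}$ and $i\in[k_{j-1},k_j]$ counts the pre-change observations. This ratio is at most $e^Y$.

If $n_{j+K}>0$, then $e^Y\le e^{-g(n_{j+K})}\le\sum_m\Psi_m$. If $n_{j+K}=0$ and $Y\le0$, then $e^Y\le e^{s_1Y}\le\Phi_1$. Hence
$$P_\lambda(\tau\ge\lambda+\Delta)\le\mathbb E_\infty[e^Y;Y\le0]\le\mathbb E_\infty\Big[\Phi_1+\sum_{m\le M}\Psi_m\Big].$$
A change after frame $J-K$ has probability $e^{-\Omega(N^2)}$, which also covers false alarms due to the forced stop. By (19),
$$|\log P_e|\ge g(N')-\theta_MN-O(\log N).$$

*Step 4: comparison of $g(N')$ with $\mathcal E$.*

We have $\kappa(\theta)(h-N)/\Delta\le\theta a/K\le\theta A_{\max}$. Therefore
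$$\mathbb Ee^{-\theta A_1}\le e^{-\kappa(\theta)(h-N)/\Delta}+e^{-\theta A_{\max}}\le2e^{-\kappa(\theta)(h-N)/\Delta}.$$
It follows that $\tilde B_m\ge\frac K{K+1}B_m-o(N)$ for $m\le M$, and so
$$|\log P_e|\ge\frac K{K+1}\mathcal E-\frac{\theta_1a}K-\theta_MN-o(N).$$
Both $a$ and $\mathcal E$ are $O(N)$. Taking $K$ and $M$ large proves the first assertion. The second follows from Theorem 2. ∎

## Appendix E: Proof of Corollary 1

Since $a/\Delta\to0$, we have $\kappa(\theta)=a(1-e^{-\theta})(1+o(1))$ uniformly in $\theta>0$. Theorem 3 gives the stated limit, with an infimum in place of the minimum.

As $m\theta_m\to D$, we have $H_m=m-(D/2+o(1))\log m$. Put $d_m=D/\theta_m-H_m$ and $\gamma=(D^2+v)/(2D)$. By (7), $d_m=(\gamma+o(1))\log m$, and
$$D-R(c)=\sup_m\theta_m(d_m-c).$$
The supremum is positive because $d_m\to\infty$. Since $\theta_md_m\to0$, finitely many indices attain it as $c$ ranges over any bounded interval. Thus $R$ is concave, piecewise linear and strictly increasing. Being bounded, it has infinitely many pieces.

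As $c\to\infty$, a positive term requires $\log m\ge(1-o(1))c/\gamma$, and such a term is at most $\theta_md_m=m^{-1+o(1)}$. Conversely, an index with $\log m\sim(1+\varepsilon)c/\gamma$ gives a term of size $m^{-1+o(1)}$. This proves the asymptotic formula.

Finally, $s/\psi(s)$ is increasing, so the increments in (6) are at most $1/\theta_1$. Hence $m\theta_m\ge\theta_1$. Together with $H_m\ge mH_1$, this gives $R(0)=\theta_1H_1=1-e^{-\theta_1}$. ∎

## Appendix F: Proofs of Propositions 2 and 3

Consider a strategy with $P_e=e^{-u}$. In the notation of Appendix A, choose $r$ with $\epsilon_r\le e^{-u}$. For all $j\ge0$ and $m\ge1$,
$$q^{j+1}P_\infty(\mathcal H_j^c)+(1-q)q^jP_{r+j\Delta}(\mathcal H_j)\le e^{-u},\qquad \sum_{j<m}\mathbb E_\infty T_j\le N+(m+1)a. \tag{20}$$

*Converse for Proposition 2.* We may assume $u\ge z_N$. Take $m=\lfloor(z_N-\sqrt{z_N})/\delta\rfloor$. By (20), $P_\infty(\mathcal H_j)\to1$ uniformly in $j<m$. On the history up to the end of $I_j$, the divergence $D(P_\infty\|P_{r+j\Delta})$ equals $D\,\mathbb E_\infty T_j$. The data processing inequality gives
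$$D\,\mathbb E_\infty T_j\ge P_\infty(\mathcal H_j)\,|\log P_{r+j\Delta}(\mathcal H_j)|-\log2\ge(1-o(1))(u-\delta j)-O(1).$$
Averaging over $j<m$ yields
$$u\le\left(aD+\frac{DN}m+\frac{\delta m}2\right)(1+o(1))=(aD+z_N)(1+o(1)).$$

*Proof of Proposition 3.* Let $t_j$ be the number of observations scheduled in $I_j$ when the alarm is ignored. It is independent of the data and obeys the second bound in (20). For $\theta>\theta_1$, (2) gives
$$P_\infty(\mathcal H_j^c)+P_{r+j\Delta}(\mathcal H_j)\ge\mathbb E_\infty\min\{1,e^{S_{t_j}}\}\ge c_\theta\,\mathbb Ee^{-\theta t_j}. \tag{21}$$
By (20) and Jensen's inequality, $u\le\delta j+\theta\,\mathbb Et_j+O(1)$. Average over $j<m=\lceil\sqrt{2\theta N/\delta}\rceil$ and let $\theta\downarrow\theta_1$. This proves the first claim.

In the setting of Corollary 1, the greedy rule empties its stock by slot $\Delta$ with probability tending to one. Thereafter it samples exactly at the arrivals. So $\mathbb Ee^{-\theta t_1}\ge(1-o(1))e^{-\kappa(\theta)}$. By (20) and (21), $u\le\kappa(\theta)+O(1)$ for every $\theta>\theta_1$, which proves the second claim.

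*Achievability for Proposition 2.* Fix $\varepsilon\in(0,1)$, and now put $u=(1-\varepsilon)(aD+z_N)$, which is $o(N)$. Use the periodic test scheme with $b=\lceil2u/\theta_1\rceil$ and thresholds $x_j=u-\delta j$ for $j\le J=\lceil u/\delta\rceil-1$. Stop in any case at slot $(J+1)h$.

Let $q'=(1-\rho)^h$, which tends to $q$. Under $P_\infty$, let $T_j$ be the independent passage times of the tests. Let $A_j$ count the arrivals in the $h-b$ slots preceding test $j$. Since $C\ge N$, the rights can run out only on the event
$$\mathcal B=\bigcup_{1\le i\le j\le J}\left\{\sum_{k=i}^jT_k-\sum_{k=i+1}^jA_k>N\right\}.$$
A test that sees only post-change data is passed with probability at most $e^{-x_j}$. Using (3),
$$P_e\le\sum_{j\le J}(q')^{j-1}e^{-x_j}+(q')^J+Je^{s_1u-\theta_1b}+P_\infty(\mathcal B)\le e^{-u(1-o(1))}+P_\infty(\mathcal B).$$

Choose $s>0$ with $D':=\psi(s)/s\ge(1-\varepsilon/2)D$, and let $\theta=2u/(\varepsilon N)$, which tends to zero. By (3), the variables $(T_k-x_k/D')^+$ have uniformly exponential tails. Together with the moment condition on $\nu_1$, this gives
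$$\mathbb E_\infty e^{\theta T_k}\le e^{\theta(x_k/D'+O(1))},\qquad \mathbb Ee^{-\theta A_k}\le e^{-\theta a(1-o(1))}.$$
For large $N$ we have $x_k/D'-a(1-o(1))\le((1-\varepsilon)z_N-\delta k)/D'$. The positive parts of the right side sum to at most
$$\frac{(1-\varepsilon)^2z_N^2}{2\delta D'}\le(1-\varepsilon)N.$$
Since $a+J=o(N)$, Markov's inequality gives $P_\infty(\mathcal B)\le J^2e^{-\theta(\varepsilon-o(1))N}\le e^{-u}$ for large $N$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
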